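\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\title[Computing the Cyclic Core]{Computing the Cyclic Core from a Sum-of-Products Requires Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ON}{\mathit{ON}}
\newcommand{\OFF}{\mathit{OFF}}
\newcommand{\ALL}{\mathit{ALL}}
\newcommand{\Free}{\mathit{Free}}
\newcommand{\Cons}{\mathit{Consensus}}
\newcommand{\Anc}{\mathit{Anc}}
\newcommand{\cell}{\mathit{cell}}

\begin{document}

\begin{abstract}
Exact two-level minimization begins by shrinking the table of primes, using essential primes and row and column dominance, until only the cyclic core is left. We prove that it is EXP-complete to decide whether a function given as a sum-of-products has an empty cyclic core, whether cost counts products or literals. Unconditionally, every deterministic algorithm takes time $2^{\Omega(L)}$ on infinitely many formulas, where $L$ is the length of the formula. The hard formulas have products of bounded length and already have minimum cost. For truth tables the problem is P-complete. We also prove that finding the primes of even one of Feit's Ancestor Sets is PSPACE-hard when the complete set of primes is given.
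\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the reduction that precedes the search for a cheapest sum-of-products for a Boolean function $f:\{0,1\}^n\to\{0,1\}$. We write $+$ for OR, juxtaposition for AND, and $\bar x$ for NOT $x$. A \emph{literal} is a variable or its negation. A product of literals is identified with the cube of points at which it equals $1$. The \emph{length} of a sum-of-products is its number of occurrences of literals.

\begin{definition}
An \emph{implicant} of $f$ is a cube of true points of $f$, and a \emph{prime} is a maximal implicant. A prime is \emph{essential} if one of its points lies in no other prime. A \emph{basis} is a set of primes whose sum is $f$.
\end{definition}

The cost of a basis will be either its number of products or its length. All results hold for both choices.

The \emph{prime table} of $f$ has a row for each true point and a column for each prime. A basis is a set of columns that together contain every row. The method of Quine and McCluskey \cite{McCluskey} shrinks the table by four rules.
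\begin{itemize}
\item[(E)] If a row lies in only one column, select that column, and delete it and all of its rows.
\item[(R)] If $r\ne r'$ and every column containing row $r'$ contains row $r$, delete $r$.
\item[(C)] If $c\neq c'$, every row of column $c$ lies in column $c'$, and $c'$ costs no more than $c$, delete $c$.
\item[(V)] Delete a column that has no rows.
\end{itemize}

\begin{definition}
The \emph{cyclic core} is the table that is left when no rule applies.
\end{definition}

Up to isomorphism, the core does not depend on the order of the steps. If it is empty, the selected columns form a minimum-cost basis. For example, $xy+\bar xz$ has an empty core, while no rule applies to the six rows and six columns of $\bar xy+\bar yz+\bar zx$.

Feit \cite{Feit} introduced a different canonical reduction. It uses Ancestor Sets, which are read from a table of consensus relations, to partition the primes into blocks that can be minimized separately. Both reductions are defined on tables that can be exponentially larger than the formula. Feit raised the possibility of new algorithms that would extract some Ancestor Sets from a problem too large to tabulate. For the cyclic core, the same aim led to the implicit methods of Coudert, Madre and Fraisse \cite{CMF,Coudert}, which are very effective in practice. The underlying question is the following.
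\begin{quote}
\emph{Can the outcome of a canonical reduction of the primes always be found much faster than by writing out the table?}
\end{quote}

For the cyclic core the answer is no, and the proof needs no unproved hypothesis.

\begin{theorem}[Cyclic Core Theorem]\label{main}
Let cost count either products or literals. There are absolute constants $d$ and $\varepsilon>0$ such that the following hold.
\begin{enumerate}
\item It is EXP-complete to decide whether a function given as a sum-of-products has an empty cyclic core. Hardness holds for formulas that are minimum-cost bases, in which every product has at most $d$ literals and all but two products are essential.
\item Every deterministic multitape Turing machine for this problem takes more than $2^{\varepsilon L}$ steps on infinitely many such formulas with empty core, where $L$ is the length of the formula. Explicit tabulation takes $2^{O(L)}$ steps.
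\item If the function is given by its truth table, the problem is P-complete under logarithmic-space reductions.
\end{enumerate}
\end{theorem}

Since the cores in (2) are empty, the bound is not caused by the size of the output. It applies to any representation of the core in which emptiness is easily recognized, and it excludes algorithms that are polynomial in the combined size of input and output. By comparison, deciding whether a sum-of-products has an equivalent one of at most a given cost is in $\Sigma_2^p$. Thus \emph{the reduction step is strictly harder than the minimization that it prepares}, unless $\mathrm{EXP}=\Sigma_2^p$.

For Ancestor Sets the answer is no unless $\mathrm P=\mathrm{PSPACE}$, even after all of the primes have been found. The definitions are recalled in Section \ref{secAnc}.

\begin{theorem}[Ancestor Hardness Theorem]\label{anc}
Given the complete set of primes of $f$, it is PSPACE-hard to decide whether Feit's partition has one block $PS_1$ or two blocks $PS_1,PS_2$. In the hard instances there are exactly four non-free primes. Every Ancestor Set contains all four in the first case, and exactly two in the second.
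\end{theorem}

These are worst-case results about the two reductions as defined. The functions that we construct are easy to minimize by other means.

Several earlier results bear on Theorem \ref{main}. Minimization is NP-complete for truth tables (Masek; see \cite{AHMPS}) and $\Sigma_2^p$-complete for sums-of-products (Umans \cite{Umans}). The survey \cite{UVS} classifies a number of its subproblems within the polynomial hierarchy. We know of no earlier determination of the complexity of the cyclic core or of Ancestor Sets.

With unit costs, rules (R) and (C) are iterated weak dominance in a zero-sum game with payoffs $0$ and $1$. The P-hardness of iterated dominance in zero-sum games goes back to Knuth, Papadimitriou and Tsitsiklis \cite{KPT}. Pauly \cite{Pauly} proved it for three payoff values and left the case of two values open, so Section \ref{secDed} supplies its own construction.

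Problems often become exponentially harder when the input is described by a circuit \cite{PY}. That principle does not apply directly to prime tables. The table of a short formula always has a small cover, and this is why minimization rises only from NP to $\Sigma_2^p$. Gimpel \cite{Gimpel} showed how to realize a prescribed table by primes, but with a number of variables that grows linearly with the table. Our main step, the Realization Theorem, realizes certain tables of exponential size by formulas of linear length. It borrows Gimpel's device of covering unwanted points by essential primes, which is also used in \cite{AHMPS}.

\section{Covering Tables and Their Saddles}

A \emph{table} consists of finitely many rows and columns, a relation saying which columns contain which rows, and a cost for each column. Every row must lie in some column. A \emph{line} is a row or a column. In rules (R) and (C) we say that $r'$ \emph{eliminates} $r$ and that $c'$ \emph{eliminates} $c$. A table is \emph{reduced} if neither (R) nor (C) applies. An \emph{isolated pair} is a row and a column that are incident with each other and with nothing else.

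The uniqueness of the core is well known; see \cite{MS} for games. We prove it through a description of the core that will be used again in Section \ref{secSmall}. The next definition is Shapley's generalized saddle point \cite{Shapley,BBS}, with costs added. We do not require minimality.

\begin{definition}
A subtable $S$ of $T$ is a \emph{saddle} of $T$ if
\begin{itemize}
\item[(S1)] for each row $r$ of $T$ there is a row $r'$ of $S$ such that every column of $S$ containing $r'$ contains $r$, and
\item[(S2)] for each column $c$ of $T$ there is a column $c'$ of $S$, costing no more than $c$, that contains every row of $S$ lying in $c$.
\end{itemize}
\end{definition}

\begin{lemma}[Saddle Lemma]\label{saddle}
Let $T^\downarrow$ be a reduced table obtained from $T$ by (R) and (C). Then $T^\downarrow$ is a saddle of $T$, and every reduced saddle of $T$ is isomorphic to a subtable of $T^\downarrow$. In particular, $T^\downarrow$ is unique up to isomorphism. In whatever order the four rules are applied, the cyclic core is isomorphic to $T^\downarrow$ without its isolated pairs and empty columns.
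\end{lemma}

\begin{proof}
If a line of a saddle is eliminated within the saddle, the line that eliminates it takes over its role in (S1) or (S2). Since $T$ is a saddle of itself, $T^\downarrow$ is a saddle of $T$.

Let $S$ be a reduced saddle of $T$, and apply one step (R) or (C) to $T$. We show that the new table has a saddle isomorphic to $S$. This is clear if the deleted line is not in $S$. Otherwise the eliminating line is not in $S$, because $S$ is reduced.

Suppose that row $g$ eliminates row $r$ of $S$. By (S1) there is a row $r'$ of $S$ such that, among the columns of $S$, those containing $r'$ contain $g$, and hence contain $r$. Since $S$ is reduced, $r'=r$. So $g$ and $r$ lie in the same columns of $S$. Replace $r$ by $g$ in $S$. Condition (S1) is unaffected. For (S2), let $c'$ be the column previously assigned to $c$. If $g\in c$, then $r\in c$, so $r\in c'$, so $g\in c'$.

Suppose that column $e$ eliminates column $c$ of $S$. In the same way, (S2) shows that $e$ and $c$ have the same cost and contain the same rows of $S$. Replace $c$ by $e$. Condition (S2) is unaffected. For (S1), let $r'$ be the row previously assigned to $r$. If $r'\in e$, then $r'\in c$, so $r\in c$, so $r\in e$.

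By induction, $S$ embeds in $T^\downarrow$. Two choices of $T^\downarrow$ therefore embed in each other and are isomorphic.

Finally, a run of all four rules can be imitated by (R) and (C) if isolated pairs and empty columns are left in place. When (E) is applied to a row $r$ and its only column $c$, let $r$ eliminate the other rows of $c$, which leaves an isolated pair. Skip the steps (V). At the end, (R) and (C) can delete only empty columns. The core itself has no isolated pair and no empty column, and the last assertion follows.
\end{proof}

\section{Tables That Carry Out Deductions}\label{secDed}

The rows of the tables in this section are divided into \emph{side} $0$ and \emph{side} $1$. For $\sigma=0,1$ there is a column $B_\sigma$ that consists of all rows of side $\sigma$. The other columns are called \emph{small}. The costs are \emph{admissible} if neither $B_0$ nor $B_1$ costs more than any small column.

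\subsection{Deduction Systems}

\begin{definition}
A \emph{deduction system} consists of finitely many \emph{facts} and \emph{inferences}, each of which has a side. An inference of side $\sigma$ has at most two \emph{premises}, which are facts of side $1-\sigma$. It is of one of three types.
\begin{enumerate}
\item An \emph{ordinary} inference has a \emph{conclusion}, which is a fact of side $\sigma$.
\item An \emph{idle} inference has one premise and no conclusion.
\item An \emph{accepting} inference also has one premise and no conclusion.
\end{enumerate}
Every fact must be the premise of an idle inference, and each side must have at least two inferences. The \emph{derivable} facts form the smallest set closed under the ordinary inferences. The system \emph{accepts} if the premise of some accepting inference is derivable.
\end{definition}

The table of the system has a row for each fact. For each inference $\rho$, of side $\sigma$ say, it has a row $g_\rho$ of side $\sigma$, called a \emph{guard}. If $\rho$ is not accepting, it also has a row $a_\rho$ of side $1-\sigma$, called an \emph{anchor}. The small columns are
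\begin{align*}
I_\rho&=\{g_\rho\}\cup\{\text{the premises of }\rho\} &&\text{if $\rho$ has a premise},\\
A_\rho&=\{g_\rho,a_\rho\}\cup\{\text{the conclusion of $\rho$, if any}\} &&\text{if $\rho$ is not accepting}.
\end{align*}
Deriving a fact will correspond to deleting its row.

\begin{lemma}[Deduction Lemma]\label{ded}
For any admissible costs, the table of a deduction system has an empty cyclic core if and only if the system accepts.
\end{lemma}

\begin{proof}
Suppose that all premises of an inference $\rho$ of side $\sigma$ have been deleted. Then $B_\sigma$ eliminates $I_\rho$, if that column exists. If $\rho$ is ordinary, $g_\rho$ now lies only in $B_\sigma$ and $A_\rho$, so it eliminates the conclusion. In this way every derivable fact can be deleted. If the system accepts, the guard of some accepting inference is then left in a single column $B_\sigma$. Rule (E) deletes side $\sigma$. Now $B_{1-\sigma}$ eliminates every other column, and (E) empties the table.

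Suppose that the system does not accept. Call a subtable \emph{normal} if it is obtained by deleting some derivable facts, and some columns $I_\rho$ all of whose premises are deleted. The full table is normal, and normal tables are not empty. We check that each rule takes a normal table to a normal table.

In a normal table, $I_\rho$ is present for every accepting $\rho$. So each guard and each anchor lies in a small column. Each remaining fact lies in the column $I_\rho$ of its idle inference. Thus every row lies in at least two columns, and (E) does not apply. Every column contains a guard, so (V) does not apply.

The column $B_\sigma$ contains at least two guards, and no other column contains two of its guards. Only $A_\rho$ contains both $g_\rho$ and $a_\rho$. Only $I_\rho$ contains both $g_\rho$ and a premise of $\rho$. Hence (C) can delete only a column $I_\rho$ whose premises are all gone.

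Suppose that row $r'$ eliminates row $r$. Because of $B_0$ and $B_1$, they have the same side. So $r'$ is not the only row of its side in any column. But a fact is the only row of its side in the column $I_\rho$ of its idle inference. The same is true of $a_\rho$ in $A_\rho$, and of $g_\rho$ in $I_\rho$. Therefore $r'=g_\rho$ for some $\rho$ such that $I_\rho$ is absent. All premises of $\rho$ are then derivable, and $\rho$ is not accepting. Since $r\in A_\rho$, the row $r$ is the conclusion of $\rho$, which is derivable.
\end{proof}

\subsection{Grid Tables}

Fix a finite set $\Lambda$ of \emph{labels}, each of which has a side. Distances in $\mathbb Z^2$ are taken in the maximum norm.

\begin{definition}
A \emph{grid table of order $k$} is a table with two sides, columns $B_0,B_1$, and small columns, that satisfies the following conditions.
\begin{itemize}
\item[(G1)] Each row is a pair $(v,\lambda)$ of a \emph{position} $v\in\{0,\dots,2^k-2\}^2$ and a label $\lambda$, and has the side of $\lambda$. Distinct rows with the same label are at distance at least $3$. Each side has at least two rows.
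\item[(G2)] A small column has at most three rows, meets both sides, and is contained in no other small column.
\item[(G3)] The positions of the rows of a small column lie in its \emph{square} $v+\{0,1\}^2$, where the \emph{corner} $v$ is their coordinatewise minimum.
\end{itemize}
The \emph{local data} at $v$ are the labels of the rows at $v$ and the label sets of the small columns with corner $v$. They occupy a bounded number of bits.
\end{definition}

\begin{lemma}\label{machine}
Fix a deterministic one-tape Turing machine. Suppose that it halts within $\tau$ steps on an input of length $\ell$, and let $2^k\ge 2\tau+\ell+4$. There is a deduction system that accepts if and only if the machine does, and whose table is a grid table of order $k$. The set $\Lambda$ depends only on the machine. The local data are computed from $v$ by a circuit of size $O(k+\ell)$, which can be built in time polynomial in $k+\ell$. They can also be computed from $v$ and the input in work space $O(k)$.
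\end{lemma}

\begin{proof}
Write configurations as doubly infinite words, with the state attached to the scanned cell. Initially the input is in cells $1,\dots,\ell$ and the head is on cell $1$. Halting configurations repeat. The next content of a cell is determined by three adjacent cells.

Split each step into two half-steps. In the first, cell $i$ stores the pair of contents of cells $i-1$ and $i$. In the second, cell $i$ reads the pairs in cells $i-1$ and $i$, and stores the next content of cell $i-1$. The configuration drifts one cell to the right per step, and
\[\cell(t+1,i)=\delta_t\bigl(\cell(t,i-1),\cell(t,i)\bigr),\]
where $t$ counts half-steps and $\delta_t$ depends only on the parity of $t$. Extend $\delta_t$ arbitrarily to all pairs of possible cell contents. Cell $0$ holds a blank for even $t$ and a pair of blanks for odd $t$. The machine accepts if and only if the accepting state appears in $\cell(t,i)$ for some $0\le t,i\le 2^k-2$.

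The facts are the triples $(t,i,\xi)$ with $t,i$ in this range and $\xi$ a possible cell content. Such a fact has position $(t,i)$ and side $t\bmod 2$. The inferences are:
\begin{enumerate}
\item with no premise, conclude $(t,i,\cell(t,i))$, when $t=0$ or $i=0$;
\item from $(t,i-1,\xi)$ and $(t,i,\eta)$, conclude $(t+1,i,\delta_t(\xi,\eta))$, when all three are facts;
\item an accepting inference for each fact that shows the accepting state;
\item an idle inference for each fact.
\end{enumerate}
By induction on $t$, the derivable facts are exactly the triples $(t,i,\cell(t,i))$.

Place the guard and anchor of an inference at the position of its conclusion, or of its premise if it has no conclusion. The label of a row records whether it is a fact, guard or anchor, which of (1)--(4) and which cell contents it involves, and its position modulo $4$. Then (G1)--(G3) hold. The circuit and the space bound are given in Appendix \ref{app}.
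\end{proof}

\section{Realizing a Grid Table by Primes}

Fix a grid table $T$ of order $k$. We first represent its small columns by cubes. Next we make those cubes primes of a function whose false points are easy to describe. Last, we cover by essential primes all true points that do not represent rows.

\subsection{Placing the Table in a Cube}

We need a long induced path in a cube, called a snake \cite{Kautz}. Let $\gamma$ be the reflected Gray code on $k$ bits, and put
\[s(j)=\bigl(\gamma(\lceil j/2\rceil),\gamma(\lfloor j/2\rfloor)\bigr)\in\{0,1\}^{2k},\qquad 0\le j<2^k.\]
These words are distinct, and consecutive ones are adjacent. No other two are adjacent. Indeed, the weight of $s(j)$ has the parity of $j$. If $s(2a)=(\gamma(a),\gamma(a))$ is adjacent to $s(2b+1)=(\gamma(b+1),\gamma(b))$, then they agree in one half, so $a$ is $b$ or $b+1$. Consequently, a cube consisting of words $s(j)$ is a single word or two consecutive words.

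For $v=(t,i)$ write $s(v)=(s(t),s(i))$. Let $x$ be a vector of $4k+|\Lambda|$ variables, and read its last $|\Lambda|$ coordinates as a subset of $\Lambda$. To a row $r=(v,\lambda)$ assign the point
\[p_r=(s(v),\{\lambda\}).\]
To a small column $c$ with label set $Y_c$ assign the cube
\[Q_c=\{(s(v),Y): v\text{ is in the square of }c,\ Y\subseteq Y_c\},\]
which has dimension $2+|Y_c|$. By (G1), $p_r\in Q_c$ if and only if $r\in c$. Let $G$ be the union of the cubes $Q_c$.

\begin{lemma}[Cube Lemma]\label{cube}
For every cube $K\subseteq G$ there is a small column $c$ such that $\dim K\le\dim Q_c$ and every row $r$ with $p_r\in K$ lies in $c$. Each $Q_c$ is a maximal cube of $G$.
\end{lemma}

\begin{proof}
Write $K=K_1\times K_2\times K_3$ according to the three parts of $x$. Each of $K_1$ and $K_2$ is one word of the snake or two consecutive words. Let $Y$ be the largest set in $K_3$, and choose a point $(s(v),Y)$ of $K$. It lies in some $Q_c$. Then $Y\subseteq Y_c$, so $\dim K\le 2+|Y_c|$.

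Let $p_r\in K$ with $r=(v',\lambda)$. Then $\lambda\in Y_c$, so $c$ has a row $(v'',\lambda)$. Both $v'$ and $v''$ are within distance $1$ of $v$. By (G1), $v'=v''$, and so $r\in c$.

If $K$ contains $Q_e$ for a small column $e$, then $e\subseteq c$, and (G2) gives $e=c$. The bound on the dimension gives $K=Q_e$.
\end{proof}

\subsection{Hiding the Circuit}\label{secHide}

Suppose that the local data of $T$ are computed by a circuit of size $M\ge k$. Then there is a circuit $\Gamma$ of size $O(M)$, with input $x$, whose three output gates tell whether $x\in G$, whether $x=p_r$ for a row of side $0$, and whether $x=p_r$ for a row of side $1$. Its gates have at most two inputs, and each input or gate feeds at most two gates (Appendix \ref{app}). Write $\Gamma(x)$ for the vector of values of all the gates.

Variables for the gates make a short formula possible, but they also create unwanted primes. The two sides of $T$ let us dispose of these primes.

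Take two vectors $u,w$ of new variables, each with one variable per gate, and two more variables $\alpha,\beta$. Represent a row $r$ of side $\sigma$ by the point $\hat r$ with
\[x=p_r,\qquad u=\Gamma(p_r),\qquad w=(\sigma,\dots,\sigma),\qquad \alpha=\beta=\sigma.\]
Let $\ON$ be the set of points $\hat r$, and let
\[\OFF=\{(x,u,w,\alpha,\beta): x\notin G,\ w=\Gamma(x),\ \alpha=1,\ \beta=0\}.\]
Let $h$ be the function that is false exactly on $\OFF$. It is not constant, since some $x$ lie outside $G$. We regard $Q_c$ as a product of literals of $x$.

\begin{lemma}\label{hprimes}
The products $\bar\alpha$, $\beta$ and $Q_c$ are primes of $h$. They contain $\hat r$ exactly when $r$ lies in $B_0$, $B_1$ and $c$, respectively. For every prime $X$ of $h$, one of these primes contains $X\cap\ON$ and has no more literals than $X$.
\end{lemma}

\begin{proof}
The literals $\bar\alpha$ and $\beta$ avoid $\OFF$, and they are prime because $h$ is not constant. A product of literals of $x$ avoids $\OFF$ if and only if its cube lies in $G$. So $Q_c$ is prime by Lemma \ref{cube}. The second sentence follows from the definition of $\hat r$.

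If the points of $X\cap\ON$ all have the same side, use $\bar\alpha$ or $\beta$. Otherwise $X$ contains two points that differ in $\alpha$, in $\beta$, and in every coordinate of $w$. It therefore involves none of these variables. Being prime, it does not involve $u$, on which $h$ does not depend. So $X$ is a cube of $G$, and Lemma \ref{cube} applies.
\end{proof}

\subsection{Statement and Proof of the Realization Theorem}

Call a function \emph{rigid} if all of its primes are essential. There are two familiar examples. One is a sum in which no variable occurs with both signs and no product absorbs another. The other is a sum in which every two products have opposite literals in at least two variables. In both cases the given products are all of the primes, and each is essential.

\begin{theorem}[Realization Theorem]\label{real}
There is an absolute constant $d$ with the following property. Fix $\Lambda$, and let $T$ be a grid table of order $k$ whose local data are computed by a circuit of size $M\ge k$.
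\begin{enumerate}
\item From the circuit one can build, in polynomial time, a sum of $O(M)$ products of at most $d$ literals each, whose prime table is reduced by the four rules to $T$ with admissible costs. The sum is a minimum-cost basis, and all but two of its products are essential.
\item There is also a function of $4k+O(1)$ variables whose prime table is reduced by the rules to $T$ with admissible costs. Given access to the local data, its value at a point is computable in space $O(k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $D$ be the function that is true outside $\ON\cup\OFF$. Every point of $\bar\alpha\beta$ is in $D$. For each of the other three values of $(\alpha,\beta)$, a point is in $D$ exactly when it violates one of a list of local conditions. Each condition says that a gate variable has the value determined by its inputs, or that an output variable or a coordinate of $w$ has a prescribed value.

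Thus $D$ is the sum of $\bar\alpha\beta$ and $O(M)$ products, each with a literal of $\alpha$, a literal of $\beta$, and one to three further literals. The number of these products that involve a given variable other than $\alpha,\beta$ is bounded by an absolute constant. Greedy coloring divides the products into $m$ classes, where $m\ge2$ is bounded by an absolute constant, so that products in a class agree on $\alpha,\beta$ and share no other variable. The sums $D_1,\dots,D_m$ of the classes are rigid, and their products are their primes.

With new variables $z_1,\dots,z_m$, put $Z=z_1\cdots z_m$ and
\begin{equation}\label{formula}
f=z_1D_1+\dots+z_mD_m+Z\bar\alpha+Z\beta .
\end{equation}
When multiplied out, this has $O(M)$ products of at most $\max(6,m+1)$ literals. When all $z_j$ equal $1$, it becomes $D+\bar\alpha+\beta=h$.

Let $X$ be a prime of $D_j$, and let $a\in X$ lie in no other prime of $D_j$. Extend $a$ by setting $z_j=1$ and the other $z_i=0$. For this value of $z$ we have $f=D_j$, while $f=0$ for $z=0$. So an implicant containing the extended point has the literal $z_j$, and its part outside $z$ is an implicant of $D_j$ containing $a$. The implicant therefore lies in $z_jX$. This shows that $z_jX$ is an essential prime of $f$.

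Select all of these primes by (E), and delete the empty columns. The remaining rows are the points $(\hat r,1,\dots,1)$. Since $f(\hat r,z)=Z$, an implicant that contains such a point has every literal $z_j$. The remaining columns are therefore the products $ZX$, where $X$ is a prime of $h$ that meets $\ON$. By Lemma \ref{hprimes}, rule (C) deletes all columns except $Z\bar\alpha$, $Z\beta$ and the $ZQ_c$. What is left is $T$.

Every prime that contains a remaining row has at least $m+1$ literals, and $Z\bar\alpha$ and $Z\beta$ have exactly $m+1$. Hence the costs are admissible. No column of $T$ contains all rows, so by Lemma \ref{hprimes} every basis has at least two such primes in addition to the essential primes $z_jX$. Thus \eqref{formula} has minimum cost. This proves (1).

For (2), omit $u$ and $w$ from Section \ref{secHide}. Lemma \ref{hprimes} holds with the same proof. Take $m=2$, and let $D_1$ and $D_2$ consist of the points of $D$ of even and odd weight. Both are rigid, so the argument following \eqref{formula} is unchanged. To evaluate $f$, decode the position and consult the local data as in Appendix \ref{app}.
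\end{proof}

\section{The Complexity of the Cyclic Core}

\subsection{Proof of the Cyclic Core Theorem}

\begin{proof}[Proof of Theorem \ref{main}]
A prime table has at most $2^n$ rows and $3^n$ columns. It can be built from the truth table and reduced in time $2^{O(n)}$. A formula of length $L$ has at most $L$ variables. This gives all three upper bounds.

Now fix a deterministic one-tape machine, an input of length $\ell$, and $k$ as in Lemma \ref{machine}. Theorem \ref{real}(1) gives a formula of length $O(k+\ell)$ with the properties required in (1). By Lemma \ref{saddle}, its cyclic core is that of the grid table. By Lemmas \ref{ded} and \ref{machine}, the core is empty if and only if the machine accepts. For a language in EXP we can take $k$ polynomial in $\ell$. This proves (1).

By the time hierarchy theorem \cite{HS}, some language is decidable in time $2^{O(\ell)}$ but not by any multitape machine in time $O(4^\ell)$. For this language we can take $k=O(\ell)$, so the formulas have length $L\le b\ell$ for a constant $b$. Put $\varepsilon=1/b$. Suppose that a correct algorithm takes at most $2^{\varepsilon L}$ steps on all but finitely many of these formulas with empty core. Given an input, build its formula, and accept if it is one of the finitely many exceptions. Otherwise run the algorithm for $2^\ell$ steps, and accept exactly when it has reported an empty core. This decides the language in time $O(4^\ell)$, a contradiction. This proves (2).

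For a language in P we can take $k=O(\log\ell)$. The function of Theorem \ref{real}(2) then has a truth table of polynomial size, which can be written out in logarithmic space. This proves (3).
\end{proof}

\subsection{Small Cores}\label{secSmall}

The nonempty cores produced above for languages in EXP are exponentially large. The Saddle Lemma shows that large cores are probably unavoidable in such a proof.

\begin{corollary}
Unless $\mathrm{EXP}=\Sigma_3^p$, no polynomial-time reduction from an EXP-complete language to emptiness of the core produces only cores of polynomial size.
\end{corollary}

\begin{proof}
Let $T$ be the prime table of a sum of $m$ products. By (S2), no prime contains the rows of two isolated pairs of $T^\downarrow$, so there are at most $m$ such pairs. There is at most one empty column. Hence, if the core has at most $b$ lines, Lemma \ref{saddle} shows that it is nonempty exactly when $T$ has a reduced saddle with at most $b+2m+1$ lines in which some row lies in two columns. Such a saddle can be guessed. Primality of a product can be tested with an NP oracle, so the guess, including (S1) and (S2), can be checked in $\Pi_2^p$. A reduction with polynomial $b$ would put the complement of an EXP-complete language in $\Sigma_3^p$.
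\end{proof}

\section{Ancestor Sets}\label{secAnc}

We recall the definitions of \cite{Feit}. If products $X$ and $Y$ have opposite literals in exactly one variable, their \emph{consensus} $X\circ Y$ is the product of all of their other literals. As a cube, it meets both $X$ and $Y$. The closure of a set $S$ under this operation, with no absorption, is $\Cons(S)$. It consists of implicants of the sum of $S$, and it contains every prime of that sum \cite{Quine}. Put
\[\ALL=\Cons(\text{all primes}),\qquad \Free=\Cons(\text{essential primes}).\]
The members of $\Free$ are called \emph{free}.

For each relation $X=Y\circ W$ in $\ALL$ with $X$ non-free, Feit's table has an entry for $X$ whose \emph{parents} are the non-free products among $Y$ and $W$. For certain non-free primes $P$, it also has an entry with the single parent $P$ for each non-free $X\in\Cons(\Free\cup\{P\})$. The choice of these primes will not matter. The table is then pruned twice.
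\begin{enumerate}
\item An entry for $X$ with two parents is dropped if one of them is the single parent in another entry for $X$.
\item The entries for products that are parents of nothing are dropped, repeatedly.
\end{enumerate}

For a product $X$ that survives, the \emph{Ancestor Set} $\Anc(X)$ consists of its parents, their parents, and so on. The primes of each inclusion-minimal Ancestor Set form a block $PS_i$. Further blocks are sought among the non-free primes that are left over. In our instances none will be left over.

We use the following theorem of Gopalan, Kolaitis, Maneva and Papadimitriou \cite{GKMP}. \emph{Given a 3-CNF formula $\varphi$ and two solutions $a^1,a^2$, it is PSPACE-complete to decide whether they are connected by a sequence of solutions in which each step changes one variable.} The related problem of deriving a prescribed clause by resolution is treated in \cite{KBL}. In our setting the input must be a complete set of primes, and the ancestry must survive the pruning.

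\subsection{A Function Built on a Tree}

Let $\varphi$ have variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_p$. The \emph{data variables} are $x_j,y_j$ for $1\le j\le n$, together with $q_1,q_2$. Put $E_j=x_jy_j+\bar x_j\bar y_j$. Let $\tilde C_i$ be the AND of $C_i$ and of the $E_j$ for its variables $x_j$. For $e=1,2$, let $S_e$ be the product that says $x=y=a^e$.

Build a tree in which each vertex $v$ carries a function $g_v$ of the data variables. The root $o$ carries $1$. The following paths hang from the root.
\begin{enumerate}
\item For each $j$, a path whose vertices carry $\tilde C_1,\dots,\tilde C_p,\ E_j,\ x_j+\bar y_j$, in this order.
\item For $e=1,2$, a path $v_e,u_e,w_e$ whose vertices carry $S_e,\ S_e(q_e+\bar q_{3-e}),\ S_e$.
\end{enumerate}
Then attach a new leaf $v^*$ to every vertex $v$. It carries $g_v$, except that $u_e^*$ carries $S_e\bar q_{3-e}$. The last vertex of the $j$th path in (1), together with its leaf, is called \emph{room $j$}.

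Take a \emph{control variable} for each edge. Represent a vertex $v$ by the point that equals $1$ exactly on the edges between $o$ and $v$. Two such points are adjacent only if the vertices are. Let $[v]$ be the product whose only control point is $v$. For an edge $vw$, let $[vw]$ be the product whose control points are $v$ and $w$. Define
\[f=\sum_v\,[v]\,g_v .\]

\begin{lemma}\label{treeprimes}
The primes of $f$ are the products $[vw]\pi$, where $vw$ is an edge and $\pi$ is a prime of $g_vg_w$. They can be listed in polynomial time. No free product has the literal $q_1$ or $q_2$. The non-free primes are
\[P_e=[u_ev_e]S_eq_e\quad\text{and}\quad R_e=[u_ew_e]S_eq_e\qquad(e=1,2).\]
\end{lemma}

\begin{proof}
The control part of an implicant is a cube of tree vertices, so it is a vertex or an edge. The product $[vw]\pi$ is an implicant exactly when $\pi$ implies $g_vg_w$. Each prime of $g_v$ implies the function at some neighbor of $v$, so no product $[v]\pi$ is prime. This gives the list. Each $g_vg_w$ either depends on at most twelve variables or is $S_e$ times a function of $q_1,q_2$, so the list is easy to compute.

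Each $g_{v^*}$ is rigid and implies $g_v$. Since $v^*$ is a leaf, all primes $[vv^*]\pi$ are essential. They cover every true point except, for each $e$, the point at $u_e$ with $x=y=a^e$ and $q_1=q_2=1$. That point lies in exactly two primes, $P_e$ and $R_e$, which are therefore not essential. Every other prime of $f$ is a prime of the sum of the essential primes, so it is free. Only the four primes $P_e,R_e$ have a literal $q_1$ or $q_2$. So no free product has one, and these four are non-free.
\end{proof}

\begin{lemma}\label{hasprime}
The primes $P_e$ and $R_e$ are parents of each other. Every Ancestor Set contains $\Anc(P_1)$ or $\Anc(P_2)$.
\end{lemma}

\begin{proof}
We have $P_e=R_e\circ[v_ev_e^*]S_e$ and $R_e=P_e\circ[w_ew_e^*]S_e$. These entries have one parent and form a cycle, so they survive both prunings.

Order $\ALL$ as it is generated from the primes. A surviving product $X$ that is not prime is the consensus of two earlier products. At least one of these is still a parent of $X$ after the first pruning. That parent survives the second pruning because $X$ does. By induction, every surviving product has one of the four non-free primes as an ancestor, and the claim follows.
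\end{proof}

\subsection{Connected Solutions}

\begin{lemma}\label{yes}
If $a^1$ and $a^2$ are connected, then $P_1$ and $P_2$ are ancestors of each other.
\end{lemma}

\begin{proof}
We describe a walk through true points of $f$, with $q_1=q_2=1$ throughout. Start at $v_1$ with $x=y=a^1$ and move to the root. For each change of a variable $x_j$ in the sequence of solutions, go down the $j$th path to its last vertex, change $(x_j,y_j)$ between $00$ and $11$ by way of $10$, and return to the root. Finish by moving to $v_2$.

Each step ends in a free prime that involves the changed variable and involves neither $q_1$ nor $q_2$. For a step to a vertex $v$, use a prime $[vv^*]\pi$. For the steps in room $j$, let $r$ be the last vertex of the path and $b$ the vertex before it. The steps
\[00\to10,\qquad 10\to11,\qquad 11\to10,\qquad 10\to00\]
use $[rr^*]x_j$, $[br]x_jy_j$, $[rr^*]\bar y_j$ and $[br]\bar x_j\bar y_j$, respectively.

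Carry along a product $X$ that contains the current point, beginning with $P_1$. If $X$ contains the next point, keep it. Otherwise $X$ and the free prime $Y$ of the step have opposite literals in exactly the changed variable. Replace $X$ by $X\circ Y$, which contains both points. The product always has the literal $q_1$ and never involves $q_2$. So it is non-free, and each replacement is an entry with one parent.

The final product contains the last two points of the walk. Hence $X=[ov_2]\pi q_1$, where the literals of $\pi$ are among those of $S_2$. Now
\[W=X\circ R_2=[u_2v_2]S_2q_1q_2,\qquad P_2=W\circ[u_2v_2]S_2\bar q_1 .\]
The second relation is an entry with the single parent $W$. In any entry for $W$ with a single parent, that parent has both $q_1$ and $q_2$, because free products have neither. So the entry with parents $X$ and $R_2$ survives the first pruning. We have a chain of parents from $P_1$ to $P_2$, and by symmetry one from $P_2$ to $P_1$. Together they form a closed chain, which survives the second pruning.
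\end{proof}

\subsection{Disconnected Solutions}

Let $U_j$ be the set of true points outside room $j$ at which $x_j\ne y_j$. Let $V_j=\{x_j,y_j,q_1,q_2\}$.

\begin{lemma}[Barrier Lemma]\label{barrier}
A product in $\ALL$ that meets $U_j$ involves no variable of $V_j$.
\end{lemma}

\begin{proof}
The only vertex adjacent to room $j$ carries $E_j$. So changing a variable outside $V_j$ at a point of $U_j$ gives a false point or another point of $U_j$. A prime $[vw]\pi$ that meets $U_j$ therefore has points of $U_j$ at both $v$ and $w$. Outside room $j$, each function on the tree that depends on a variable of $V_j$ implies $E_j$. Hence $g_v$ and $g_w$ do not depend on $V_j$, and neither does $\pi$.

Suppose that the lemma holds for $X$ and $Y$, and that their consensus on a variable $z$ contains a point $a\in U_j$. Let $b$ be obtained from $a$ by changing $z$. Exchanging $X$ and $Y$ if necessary, we have $a\in X$ and $b\in Y$. Then $X$ involves no variable of $V_j$. In particular $z\notin V_j$, so $b\in U_j$. Thus $Y$ involves no variable of $V_j$, and neither does $X\circ Y$.
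\end{proof}

\begin{lemma}\label{no}
If $a^1$ and $a^2$ are not connected, then each non-free product in $\ALL$ has exactly one of the literals $q_1,q_2$, and its parents have the same one.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of true points that lie in no $U_j$, with the adjacency of the cube. Let $\Omega_e$ be the component of the point at $u_e$ with $x=y=a^e$, $q_e=1$ and $q_{3-e}=0$.

Suppose that a path in $\Omega$ joins these two points. Along it, $x_j$ and $y_j$ change only in room $j$. So $x=a^1$ at its first visit to the root and $x=a^2$ at its last. Between consecutive visits it can enter only one room, so $x$ changes in at most one coordinate. If $x$ changes, the path returns through the vertices carrying $\tilde C_p,\dots,\tilde C_1$ with the new value of $x$, which is therefore a solution. This connects $a^1$ to $a^2$, contrary to hypothesis. Hence $\Omega_1\ne\Omega_2$.

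By the Barrier Lemma, every product in $\ALL$ that involves $q_1$ or $q_2$ lies in $\Omega$, and hence in one component. We claim that a product with the literal $q_e$ or $\bar q_{3-e}$ lies in $\Omega_e$. The primes with such a literal contain the point that defines $\Omega_e$. A consensus with such a literal inherits it from one of the two products combined, and meets that product. The claim follows by induction.

No product can therefore have both $q_1$ and $q_2$. A consensus on the variable $q_e$ would need adjacent points in $\Omega_1$ and $\Omega_2$, so it never occurs. Thus a literal $q_e$ is passed on by every consensus. A product with neither literal is generated by primes with neither, and so it is free. This proves the lemma for entries that come from a single consensus. For the additional entries, a non-free member of $\Cons(\Free\cup\{P\})$ can only obtain its literal $q_e$ from $P$.
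\end{proof}

\begin{proof}[Proof of Theorem \ref{anc}]
The complete set of primes is produced in polynomial time by Lemma \ref{treeprimes}. If $a^1$ and $a^2$ are connected, Lemmas \ref{hasprime} and \ref{yes} show that every Ancestor Set contains $\Anc(P_1)=\Anc(P_2)$. There is then one block, consisting of all four non-free primes. If they are not connected, Lemmas \ref{hasprime} and \ref{no} show that the primes of each Ancestor Set are $\{P_1,R_1\}$ or $\{P_2,R_2\}$, and that $\Anc(P_1)$ and $\Anc(P_2)$ are both minimal. There are then two blocks.
\end{proof}

\appendix

\section{The Circuits}\label{app}

In Lemma \ref{machine}, the local data at $(t,i)$ are a fixed function of the following information:
\begin{enumerate}
\item the residues of $t$ and $i$ modulo $4$;
\item whether $t$ or $i$ equals $0$, $2^k-2$ or $2^k-1$;
\item the initial content $\cell(0,i)$.
\end{enumerate}
The first two items take $O(k)$ gates. For the third, use a multiplexer on the lowest $\lceil\log_2(\ell+2)\rceil$ bits of $i$, which takes $O(\ell+1)$ gates, and return a blank if a higher bit is nonzero. Each item can also be found from the input in work space $O(k)$.

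The circuit $\Gamma$ of Section \ref{secHide} works as follows.
\begin{enumerate}
\item Each of the two position words consists of two Gray code words. Decode them into integers $a,b$ by prefix sums modulo $2$. Check that $a-b\in\{0,1\}$ and $a+b<2^k$, in which case the word is $s(a+b)$. If a check fails, all three outputs are $0$. Otherwise this yields a position $v$, using $O(k)$ gates.
\item Compute the local data at $v$, $v-(1,0)$, $v-(0,1)$ and $v-(1,1)$, ignoring positions with a negative coordinate. These are the corners of all squares that contain $v$. This takes $O(M)$ gates.
\item The three outputs are fixed functions of these data and of the last $|\Lambda|$ coordinates of $x$.
\end{enumerate}
Given access to the local data, the same steps run in space $O(k)$. Finally, insert binary trees of copying gates so that each input or gate feeds at most two gates. This multiplies the size by at most a constant.

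\end{document}
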